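# Sharp Lower Bounds on Posterior Contraction for Neural Networks with Relaxed Shrinkage Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Lin, Park and Jeong proved that deep ReLU networks with continuous shrinkage priors contract at nearly the minimax rate $n^{-\tilde s/(2\tilde s+1)}$ over anisotropic Besov classes of intrinsic smoothness $\tilde s$. One of their conditions forces almost all the prior mass of each weight into an interval of length $e^{-c(\log n)^2}$. We determine what remains true without it. The best contraction exponent valid in every fixed ambient dimension is exactly $(2\tilde s-1)_+/(4\tilde s+2)$, which is the exponent obtained by counting all network parameters. In particular, no polynomial rate survives when $\tilde s\le1/2$. The lower bound holds at the zero function, in a correctly specified model, for their Gaussian mixture prior with only the spike variance changed. Fractional posteriors contract at the near-minimax rate in the same example. The standard posterior fails because networks that imitate the observation noise have far more prior mass than networks that are close to zero.

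## 1 Introduction

Posterior contraction theorems usually have two hypotheses: the prior gives enough mass to neighborhoods of the truth, and it essentially lives on a set of small entropy [11]. Fractional posteriors need only the first [3]. For Bayesian neural networks (BNNs), the second is typically enforced by a small architecture or by extreme shrinkage. It is natural to ask whether the posterior needs these restrictions or whether only the proofs do.

Lee et al. [17] give a setting in which this question is concrete. They study the standard posterior of a network of depth $L\asymp\log n$ and width $D\asymp n^{1/(2\tilde s+1)}$. Such a network has about $D^2$ parameters, while the estimation problem has about $D$ degrees of freedom. Their Assumption (C3) disables the surplus by making nearly every weight smaller than $n^{-2L}$. They describe this assumption as restrictive, and they propose extending the theory to more familiar priors. We show that the assumption can be weakened, but that removing it can cost the full number of parameters.

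### 1.1 Related works and our contribution

**Upper bounds.** Contraction of the standard posterior is known for spike-and-slab priors [19] and for continuous priors with a very narrow spike [16, 17, 24]. Kong and Kim [15] need no shrinkage, but use a narrower network whose total size matches the statistical complexity. Castillo and Egels [6] allow very wide networks and work mainly with fractional posteriors. Nguyen et al. [18] obtain fractional contraction for fixed priors, and point out that their conditions do not provide the control needed for the standard posterior.

**Negative results.** Barron et al. [2] showed, with a specially designed prior on densities, that prior mass does not imply consistency. The usual method for lower bounds on contraction rates [5] detects a shortage of prior mass, so it cannot separate standard from fractional posteriors. For BNNs, negative results are known for mean-field variational approximations [8] and for exact minimaxity in the normal location model [9]. We know of no earlier sharp lower bound for a standard BNN posterior whose prior has enough mass at the truth.

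**Our contribution.** The main result is Theorem 3.3, a lower bound for independent, identically distributed Gaussian mixture weights. It matches a routine upper bound, Theorem 3.1, and so identifies the exact exponent without (C3). Table 1 summarizes the results.

The proof draws on several existing ideas. The imitation of noise is the mechanism behind [2], and is a form of soft covering [12]. We use the covariance recursion of random ReLU networks [7], and the observation that injected noise erases information about the input [23]. Smallest eigenvalues of Gram matrices in deep networks are studied in [1], and we control them with the small-ball method [14]. Lemma A.2 combines a transport argument in the style of [4, 25] with a Gaussian form of Samorodnitsky's inequality [20, 21].

*Table 1: Contraction exponents for the architecture of [17]. Here $u_n$ is the prior probability that a weight exceeds $n^{-2L}$ in absolute value.*

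| Study | Condition | Exponent | Sharpness |
|---|---|---|---|
| Lee et al. [17] | $u_n\le e^{-C(\log n)^2}$ | $2\tilde s/(4\tilde s+2)$ | minimax |
| Theorem 3.1 | $u_n\lesssim 1/D$ | $2\tilde s/(4\tilde s+2)$ | minimax |
| Corollary 3.4 | none on $u_n$ | $(2\tilde s-1)_+/(4\tilde s+2)$ | Theorem 3.3 |

## 2 Preliminaries

### 2.1 Setup

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2(P_X)$ norm, and $\succeq$ for the positive semidefinite order. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$. The symbol $\tilde O$ also hides powers of $\log n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every fixed $A$. The dimension $d$ is fixed and $n$ is large.

**Model.** The data $\mathcal D_n$ consist of independent pairs
$$Y_i=f_0(X_i)+\sigma_0\xi_i,\qquad X_i\sim P_X\text{ on }[0,1]^d,\quad \xi_i\sim N(0,1),\quad i\le n,$$
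with $\xi_i$ independent of $X_i$.

**Neural network.** Let $\zeta(z)=\max(z,0)$. The ReLU network $f_\theta$ has $L$ hidden layers of width $D$ and an affine output. Its $T\asymp LD^2$ weights and biases are a priori independent with a common density $\tilde\pi$, which may depend on $n$. The regression function is $f=\mathrm{clip}\circ f_\theta$, where clip is the projection onto $[-1,1]$. The noise level $\sigma$ has an independent prior, and $\Pi$ denotes the joint prior.

### 2.2 Anisotropic Besov spaces

Let $\mathcal B^s_{p,q}$ be the anisotropic Besov space of [17, Section 2.2]. Put $\tilde s=(\sum_j s_j^{-1})^{-1}$ and $N_n=\lceil n^{1/(2\tilde s+1)}\rceil$. The architecture of [17] is
$$L=\lceil C_L\log n\rceil,\qquad D=\lceil C_DN_n\rceil, \tag{1}$$
where $C_L,C_D\ge1$ are any sufficiently large constants.

We use one approximation result [17, Lemma B.4 and Remark B.6]. For $f_0$ as in (A1) below, there is a parameter $\hat\theta$ for the architecture (1) such that
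$$\|\hat\theta\|_0\lesssim N_n\log n,\qquad \|\hat\theta\|_\infty\le B_1,\qquad \|\mathrm{clip}\circ f_{\hat\theta}-f_0\|_{L^2}\lesssim N_n^{-\tilde s}, \tag{2}$$
where $B_1$ is a constant. The lower bound does not use (2).

## 3 Main results

We keep the labels of [17] for the assumptions.

- **(A1)** $f_0$ lies in the unit ball of $\mathcal B^s_{p,q}$, $\|f_0\|_\infty\le1$, and $\tilde s>(1/p-1/2)_+$.
- **(A2)** $P_X$ has a bounded density.
- **(A3)** The prior of $\sigma$ is supported on $[\underline\sigma,\overline\sigma]\subset(0,\infty)$, with a density bounded away from zero, and $\underline\sigma<\sigma_0<\overline\sigma$.
- **(C1)** $\log\int_{|u|>K_n}\tilde\pi\lesssim-K_n$ whenever $K_n\to\infty$.
- **(C2)** $\log\inf_{|u|\le B_1}\tilde\pi(u)\gtrsim-(\log n)^2$.
- **(C3)** $u_n:=\int_{|u|>a_n}\tilde\pi\le e^{-C_A(\log n)^2}$, where $a_n=n^{-2L}$ and $C_A$ is a large constant.

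Under all six assumptions, [17, Theorem 3.8] gives the rate $n^{-\tilde s/(2\tilde s+1)}(\log n)^{3/2}$.

### 3.1 Posterior contraction without the spike condition

**Theorem 3.1 (Upper bound).** *Assume (A1)–(A3), (C1) and (C2), with the architecture (1). If*
$$\epsilon_n=\Big(\frac{N_n+u_nN_n^2}{n}\Big)^{1/2}(\log n)^{5/2}\to0,$$
*then $\Pi(\|f-f_0\|+|\sigma^2-\sigma_0^2|>M_n\epsilon_n\mid\mathcal D_n)\to0$ in probability for every $M_n\to\infty$.*

*Proof.* See Appendix C.8.

Thus $u_n\lesssim1/D$ is enough for the minimax exponent. With no information on $u_n$, the theorem gives only the parameter-counting rate $D/\sqrt n$, up to logarithms.

### 3.2 A matching lower bound

**Example 3.2 (Gaussian mixture).** Let
$$\tilde\pi=(1-\pi_n)N(0,\tau^2)+\pi_nN(0,1),\qquad \pi_n=e^{-2C_A(\log n)^2},\qquad \tau^2=\frac{2\chi}{D},$$
where $\chi=\chi_n\asymp1$. This is [17, Example 3.6] with a different spike variance. It satisfies (C1) and (C2). It also satisfies (C3) if $a_n$ is replaced by $CD^{-1/2}\log n$. The value $\chi=1$ gives the He initialization scale [13] for width $D$. The order of magnitude of the input-dependent part of the output is governed by
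$$\rho_n=(\chi^L/D)^{1/2}.$$

**Theorem 3.3 (Lower bound).** *There is an absolute constant $C_0$ with the following property. Let $0<\eta<1/10$, $d\ge C_0/\eta$, $C_0\eta^{-3}\log n\le L\lesssim\log n$ and $D\le n$. Assume (A2) and (A3), let $f_0=0$, and use the prior of Example 3.2 with*
$$n^{-1/2}\le\rho_n\le n^{-\eta}\min\{1,D/\sqrt n\}. \tag{3}$$
*Then $\Pi(\|f-f_0\|\le n^{-\eta}\rho_n\mid\mathcal D_n)\to0$ in probability.*

*Proof.* See Appendix C.9.

The proof compares two costs, both measured as minus the logarithm of prior mass. Put $m=n^{\eta/50}$. Making the output much smaller than $\rho_n$ costs at least about $D/m^3$, even with the help of the slab. On the other hand, $\tilde O(D/m^4)$ slab weights suffice to build a circuit that extracts random numbers from the spike weights. The circuit uses these numbers to turn the output into nearly Gaussian white noise, and the likelihood barely penalizes such an output.

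**Corollary 3.4 (Exact exponent).** *Fix $\tilde s>0$ and put $\gamma^*=(2\tilde s-1)_+/(4\tilde s+2)$. Assume (A2) and (A3), with the architecture (1).*

*(i) For every $d$, every $f_0$ satisfying (A1), and every prior satisfying (C1) and (C2), the posterior contracts at rate $n^{-\gamma^*}(\log n)^{5/2}$.*

*(ii) For every $\gamma>\gamma^*$ and all sufficiently large $d$ and $C_L$, there is a prior as in Example 3.2 such that, under $f_0=0$, $\Pi(\|f-f_0\|\le n^{-\gamma}\mid\mathcal D_n)\to0$ in probability.*

*Proof.* Part (i) is trivial if $\gamma^*=0$. Otherwise it follows from Theorem 3.1 and $u_n\le1$. For (ii), take $\eta<\min\{1/10,\,1/(2\tilde s+1),\,(\gamma-\gamma^*)/2\}$, and choose $\chi$ so that the second inequality in (3) is an equality. ∎

**Example 3.5 (He scale).** Take $\chi=1$ and $1/2<\tilde s<1$. Then (3) holds for small $\eta$. For large $d$ and $C_L$, the posterior stays at distance at least $n^{-\eta}D^{-1/2}$ from zero. The exponent is therefore at most $1/(4\tilde s+2)+\eta$, whereas the minimax exponent is $2\tilde s/(4\tilde s+2)$.

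**Remark 3.6 (Fractional posteriors).** In Corollary 3.4(ii), $\Pi(\|f\|_\infty\le1/n)\ge e^{-CD\log n}$. Hence every fractional posterior of fixed order in $(0,1)$ contracts around $f_0=0$ at rate $n^{-\tilde s/(2\tilde s+1)}\sqrt{\log n}$. See Appendix C.10.

**Remark 3.7 (Known variance).** Theorem 3.3 also holds when $\sigma=\sigma_0$ is known, provided that in addition $\rho_n\lesssim n^{-\eta}(D/n)^{1/4}$. For known variance, the exponent $\gamma^*$ therefore remains sharp when $\tilde s\ge1$. When $\tilde s<1$, at least half of the minimax exponent can be lost. See Appendix C.10.

## 4 Discussion

The spike condition of [17] can be weakened from $u_n\le e^{-C(\log n)^2}$ to $u_n\lesssim1/D$ at the price of one logarithm. It cannot be removed, and its threshold $a_n$ cannot be raised to $CD^{-1/2}\log n$.

**Interpretation.** Every weight in Example 3.2 is typically of order $D^{-1/2}$, so the prior looks strongly shrunk. Nevertheless, the posterior can be as slow as in a model with $D^2$ free parameters. Tempering removes this effect even though the model is correctly specified.

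**Extension.** The composite Besov classes of [17] contain zero and use the architecture (1) with another smoothness index. Theorem 3.3 applies to them without change.

**Future work.** Our lower bound approaches $\gamma^*$ only as the fixed constants $d$ and $C_L$ grow, and the exact exponent in a given small dimension remains open. We have not shown that Theorem 3.1 is sharp for intermediate values of $u_n$. The result concerns posterior draws and says nothing about the posterior mean. It also does not settle the horseshoe prior or priors with random width.

## A Supplement on posterior lower bounds

The first lemma reduces Theorem 3.3 to a small-ball estimate and the construction of an auxiliary prior. The lemmas of this appendix are proved in Appendices C.1–C.3.

**Lemma A.1.** *Let $f_0=0$, and let $\Pi'$ be a prior with $d\Pi'/d\Pi\le e^{\Delta}$. Let $P'$ be the law of $(Y_i)_{i\le n}$ given the design when $(f,\sigma)\sim\Pi'$. Suppose that*
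$$\mathbb E\,\mathrm{KL}\big(N(0,\sigma_0^2I)\,\|\,P'\big)\le\Delta,\qquad \Pi(B)\le e^{-k},\qquad (\Delta+1)/k\to0.$$
*Then $\Pi(B\mid\mathcal D_n)\to0$ in probability.*

For a random vector $Z$, let $\mathcal K(Z)$ be the Kullback–Leibler divergence of its law from $N(0,I)$. For $0\le t\le1$, let $\mathsf T_tZ=tZ+\sqrt{1-t^2}\,\xi$, where $\xi$ is an independent standard Gaussian vector.

**Lemma A.2.** *(i) For random vectors $Z,Z'$ on a common probability space,*
$$\mathrm{KL}\big(N(0,I)\,\|\,\mathrm{Law}(\mathsf T_{1/\sqrt2}Z')\big)\le\mathbb E|Z-Z'|^2+2\mathcal K(Z).$$

*(ii) If $S$ contains each coordinate independently with probability $t^2$, then $\mathcal K(\mathsf T_tZ)\le\mathbb E_S\,\mathcal K(Z_S)$.*

*(iii) If $Z$ is scalar, $|Z|\le C$, $t\le1/2$ and $Q$ is fixed, then $\mathcal K(\mathsf T_tZ)\lesssim\sum_{r\le Q}(\mathbb EZ^r-\mathbb E\xi^r)^2+t^{2Q}$.*

**Lemma A.3 (Moment matching).** *For each $Q$ there are constants $c,C>0$ and continuous piecewise linear functions $\psi_1,\dots,\psi_Q:[0,1]\to[0,1]$ with the following property. Let $U$ be uniform on $[0,1]$, and let $|R|\le c$, with any dependence between $R$ and $U$. Then there is $a\in[-C,C]^Q$, depending measurably on their joint law, such that $\psi_a=\sum_ja_j\psi_j$ satisfies*
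$$\mathbb E(R+\psi_a(U))^r=\mathbb E\xi^r,\qquad r\le Q.$$

## B Properties of random ReLU networks

We work under the hypotheses of Theorem 3.3 and put
$$\kappa=\eta/50,\qquad m=n^\kappa,\qquad k=\lfloor D/m^3\rfloor,\qquad Q=\lceil1/\kappa\rceil .$$
We choose $C_0$ so that $d\ge60/\kappa$ and $L\ge10^4\kappa^{-3}\log n$. Condition (3) implies
$$D\ge m^{50},\quad n^{-1}\le\chi^L\le n,\quad \tfrac12\le\chi\le2,\quad \tau\asymp D^{-1/2},\quad \rho_n^2\le m^{-100}\min\{1,D^2/n\}. \tag{4}$$
The lemmas of this appendix are proved in Appendices C.4–C.7.

For $z\sim N(0,\Sigma)$ in $\mathbb R^2$, let $\mathcal A(\Sigma)=2\,\mathbb E\,\zeta(z)\zeta(z)^\top$. If $\cos\vartheta$ is the correlation of $z$, then [7]
$$\mathcal A_{ii}=\Sigma_{ii},\qquad \mathcal A_{12}=\frac{\sqrt{\det\Sigma}+(\pi-\vartheta)\Sigma_{12}}{\pi},\qquad \frac{\partial\mathcal A_{12}}{\partial\Sigma_{12}}=1-\frac\vartheta\pi . \tag{5}$$

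**Lemma B.1.** *Let $W$ have $D'\le D$ independent $N(0,\tau^2I)$ rows, and fix vectors $y,y'$.*

*(i) The Gram matrix of $\zeta(Wy),\zeta(Wy')$ has mean $\chi(D'/D)\mathcal A(\mathrm{Gram}(y,y'))$. W.o.p. it is within $\tilde O(\tau)(|y|^2+|y'|^2)$ of this mean.*

*(ii) The quantity $|\zeta(Wy)-\zeta(Wy')|^2$ has mean at most $\chi|y-y'|^2$. W.o.p. it is at most $\chi(1+\tilde O(\tau))|y-y'|^2$.*

Call points $x_i\in[0,1]^d$ *generic* if each $y_i=(x_i,1)$ has distance at least $\varrho=n^{-7/d}$ from the span of any three of the others.

**Lemma B.2 (First layer).** *(i) A sample of at most $n$ points from $P_X$ is generic with probability $1-O(n^{-2})$.*

*(ii) Fix at most $n$ generic points. Let $W$ have between $D/2$ and $D$ i.i.d. rows, whose law dominates the measure $\frac12N(0,\tau^2I_{d+1})$. With probability at least $1-e^{-k\log n}$, every family of at most $k$ of the vectors $\zeta(Wy_i)$ has Gram matrix $\succeq m^{-3}I$.*

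**Lemma B.3 (Small balls).** *$\Pi(\|f\|\le\rho_nm^{-3})\le e^{-k}$.*

The last lemma shows that a weak random signal $\omega$, fed into every layer, makes the law of the output almost independent of the input. Put
$$J=\lceil(\log n)^2\rceil,\quad \alpha=\frac{\log m}{L},\quad \Lambda=\chi e^\alpha,\quad \nu_l=m\Lambda^l,\quad \beta_l=\Big(\frac{\alpha\nu_l}{J}\Big)^{1/2},\quad l_1=\Big\lfloor\frac{\kappa L}2\Big\rfloor .$$
Then $c\le\alpha\le10^{-4}$ and $\nu_L=m^2\chi^L$. By (4), $\nu_l\ge\sqrt m$ for $l\le l_1$.

Let $\mathcal Z\subset[0,1)$ consist of $0$ and the knots of the functions $\psi_j$. Set $D_l=D-J$ for $6\le l<L$, and $D_L=D-|\mathcal Z|$. Let $\mathcal W=(W_7,\dots,W_L,v)$ have independent $N(0,\tau^2)$ entries, where $W_l$ has $D_l$ rows and $v\in\mathbb R^{D_L}$. For $h\in\mathbb R^{D_6}$ and $\omega\in[0,1]^J$, define
$$h_6=h,\qquad h_{l+1}=\zeta\big(W_{l+1}(h_l,\beta_l\omega,1)\big). \tag{6}$$
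Define a reference trajectory by $h^0_l=0$ for $l\le l_1$, and $h^0_{l+1}=\zeta(W_{l+1}(h_l^0,0,1))$ for $l\ge l_1$. Finally, let
$$F(h,\omega)=\frac{v\cdot(h_L-h_L^0)}{\tau\sqrt{\nu_L}},$$
and let $R(h,\omega)$ be the projection of $F(h,\omega)/m$ onto $[-m^{-1/2},m^{-1/2}]$.

**Lemma B.4 (Forgetting the input).** *Fix $0<\nu\le\nu_6$ and let $\mathbb S=\{h:|h|^2=\nu\}$.*

*(i) For fixed $h\in\mathbb S$ and $\omega$, w.o.p. $|h_l-h_l^0|^2\le2\nu_l$ and $\tau|h^0_l|=\tilde O(n^{-\eta/2})$ for all $l$, and $R=F/m$.*

*(ii) Let $\mu,\mu'$ be fixed probability measures on $\mathbb S\times[0,1]^J$ whose second marginals are within $1/D$ of uniform in total variation. For $0\le j\le Q$ and any fixed function $|g|\le1$,*
$$\mathbb E_{\mathcal W}\Big(\int R(h,\omega)^jg(\omega)\,d(\mu-\mu')\Big)^2=\tilde O(1/D).$$

## C Proofs of the technical results

### C.1 Proof of Lemma A.1

Write the posterior probability as a quotient of integrals of the likelihood ratio against the truth. The numerator has mean $\Pi(B)$, so it is at most $e^{-k/2}$ with probability tending to one.

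The denominator is at least $e^{-\Delta}V$, where $V=dP'/dN(0,\sigma_0^2I)$. Since $\mathbb E(\log V)_+\le\mathbb EV=1$, we have $\mathbb E(\log V)_-\le\Delta+1$. By Markov's inequality, the denominator exceeds $e^{-k/4}$ with probability tending to one. ∎

### C.2 Proof of Lemma A.2

(i) For any coupling of $Z'$ with $G\sim N(0,I)$, joint convexity of the divergence bounds the left side by
$$\mathbb E\,\mathrm{KL}\big(N(G/\sqrt2,I/2)\,\|\,N(Z'/\sqrt2,I/2)\big)=\tfrac12\mathbb E|G-Z'|^2.$$
Now use the triangle inequality for the quadratic Wasserstein distance. By Talagrand's inequality [25], the squared distance between $Z$ and $G$ is at most $2\mathcal K(Z)$.

(ii) The Gaussian logarithmic Sobolev inequality gives the entropy decay $\mathcal K(\mathsf T_tZ_1)\le t^2\mathcal K(Z_1)$ for scalar $Z_1$. Apply it conditionally on any other vector $Z'$ and use the chain rule. This gives
$$\mathcal K(\mathsf T_tZ_1,Z')\le(1-t^2)\mathcal K(Z')+t^2\mathcal K(Z_1,Z').$$
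Apply this inequality to each coordinate in turn.

(iii) Let $H_r$ be the Hermite polynomials. By Mehler's formula, the chi-square divergence of $\mathsf T_tZ$ from $N(0,1)$ equals $\sum_{r\ge1}t^{2r}(\mathbb EH_r(Z))^2/r!$, and it dominates $\mathcal K$. For $r\le Q$, $\mathbb EH_r(Z)$ is a linear combination of the moment differences. For $r>Q$, use Cramér's bound $|H_r(z)|\le2\sqrt{r!}\,e^{z^2/4}$. ∎

### C.3 Proof of Lemma A.3

Let $z_j$ and $w_j>0$ be the nodes and weights of $Q$-point Gauss quadrature for $N(0,1)$. The map $\Psi_0(a)=(\sum_jw_ja_j^r)_{r\le Q}$ sends $z$ to the vector of Gaussian moments. Its Jacobian $A=(rw_jz_j^{r-1})$ at $z$ is a rescaled Vandermonde matrix, so it is invertible.

Partition $[0,1]$ into intervals of lengths $w_j$. Let $\psi_j$ agree with the indicator of the $j$th interval outside a set of small measure. Then $\Psi(a)=(\mathbb E(R+\psi_a(U))^r)_{r\le Q}$ is a polynomial map. Its coefficients are as close as we wish to those of $\Psi_0$, once this set and $c$ are small.

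Hence $a\mapsto a-A^{-1}(\Psi(a)-\Psi_0(z))$ is a contraction of a small closed ball around $z$. Its fixed point solves the equations, and it is measurable as a limit of iterates. ∎

### C.4 Proof of Lemma B.1

The mean in (i) follows from the definition of $\mathcal A$. The mean in (ii) follows from symmetry and the inequality
$$(\zeta(z)-\zeta(z'))^2+(\zeta(-z)-\zeta(-z'))^2\le(z-z')^2.$$
All the quantities are sums of independent subexponential variables, so Bernstein's inequality gives the deviations. ∎

### C.5 Proof of Lemma B.2

(i) If $y_i$ is within $\varrho$ of a given three-dimensional subspace, then $x_i$ lies in a set of volume $O(\varrho^{d-3})$. By (A2), the failure probability is $O(n^4\varrho^{d-3})=O(n^{-2})$.

(ii) Let $g\sim N(0,I_{d+1})$ and $V(g)=\sum_ib_i\zeta(g\cdot y_i)$, where $|b|=1$. We first prove
$$\mathbb P(|V(g)|\ge1/m)\ge16/m. \tag{7}$$
Put $t=\varrho^2$ and $\phi(z)=\sum_{j=0}^d(-1)^j\binom dj\zeta(z+jt)$. This function vanishes outside $[-dt,0]$, and it satisfies $|\phi|\le Ct$ and $\int\phi^2=ct^3$.

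For $\varsigma\ge\varrho$, the $d$th derivative of $z\mapsto\mathbb E\zeta(z+\varsigma\xi)$ is $O(\varrho^{1-d})$. Therefore
$$|\mathbb E\phi(z+\varsigma\xi)|\le Ct^d\varrho^{1-d}\le Cn^{-7}.$$
Consider a product of at most four variables $\phi(g\cdot y_i)$ in which some index appears exactly once. By genericity, that variable $g\cdot y_i$ has conditional standard deviation at least $\varrho$ given the others. So the product has mean $O(n^{-7})$.

It follows that $V'=\sum_ib_i\phi(g\cdot y_i)$ satisfies
$$\mathbb EV'^2\ge ct^3-Cn^{-6}\gtrsim t^3,\qquad \mathbb EV'^4\le Ct^4+Cn^{-5}\lesssim t^4.$$
The Paley–Zygmund inequality gives $\mathbb P(|V'|\ge ct^{3/2})\ge ct^2$. Since $V'=\sum_j(-1)^j\binom djV(g+jte_{d+1})$, the same bound holds, with a smaller $c$, for one of the variables $V(g+jte_{d+1})$. The likelihood ratio of this shift has a bounded second moment. By Cauchy–Schwarz,
$$\mathbb P(|V(g)|\ge ct^{3/2})\ge ct^4=cn^{-56/d}.$$
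This proves (7), because $m\ge n^{60/d}$.

The sets $\{z\in\mathbb R^k:|b\cdot z|\ge r\}$ have VC dimension $O(k)$. We use the following standard uniform deviation bound [10, Chapters 2–4].

> **(VC)** For a sample of at least $D/2$ i.i.d. vectors in $\mathbb R^k$, with probability at least $1-e^{-3k\log n}$, the empirical and true probabilities of all these sets differ by at most $C\sqrt{k\log n/D}=\tilde O(m^{-3/2})$.

Take a union bound over the at most $e^{2k\log n}$ families of indices. By (7), for each family and each unit vector $b$ supported on it, a fraction at least $4/m$ of the rows $w$ satisfy $|\sum_ib_i\zeta(w\cdot y_i)|\ge\tau/m$. The quadratic form is therefore at least $(D/2)(4/m)\tau^2m^{-2}\ge m^{-3}$. ∎

### C.6 Proof of Lemma B.3

Fix $k$ generic points, and let $K_l$ be the Gram matrix of their activations in layer $l$. We show that
$$K_l\succeq\lambda_lI,\qquad (K_l)_{ii}\ge m\lambda_l,\qquad \lambda_l=m^{-4}\{\chi(1-Cm^{-1/4})\}^{l-1}, \tag{8}$$
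with failure probability at most $e^{-k\log n}$ per layer. Lemma B.2 gives the case $l=1$.

Assume (8) for $l$. The rows of the next layer are i.i.d. Condition on the spike and slab labels of one row, and divide its $k$ preactivations by $\tau\sqrt{\lambda_l}$. The resulting vector $z$ is centered Gaussian, with covariance $\succeq I$ and variances at least $m$. Write $z=z'+g$, where $g\sim N(0,I)$ is independent of $z'$.

Fix a unit vector $b$. Given $z'$, write $b\cdot\zeta(z)=\mu+V$ with $V$ centered. The variable $V$ is a 1-Lipschitz function of $g$, so $\mathbb EV^2\le1$ and $\mathbb EV^4\le C$. For $H=m^{1/4}$ we claim that
$$\mathbb E\min\{(\mu+V)^2,H\}\ge\mathbb EV^2-C/H.$$
If $|\mu|\le\sqrt H/2$, the truncation removes at most $16V^4/H$. Otherwise the left side exceeds one, because $\mathbb P(|V|\le2)\ge3/4$.

Moreover, $\mathbb E[V^2\mid z']=\sum_ib_i^2\,\mathrm{Var}(\zeta(z_i'+g_i)\mid z')$. The $i$th variance is at least $1-1/H$ when $z_i'\ge H$, and this event has probability at least $1/2-C/H$. Consequently,
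$$\mathbb E\min\{(b\cdot\zeta(z))^2,H\}\ge\tfrac12-C/H.$$
Since $z_i$ has variance at least $m$, we also have
$$\mathbb E\min\{\zeta(z_i)^2/m,H\}\ge\tfrac12-C/H.$$
Integrating (VC) over the threshold shows that the averages over the $D$ rows differ from these expectations by $\tilde O(Hm^{-3/2})$, uniformly in $b$ and $i$. As $\tau^2D/2=\chi$, this proves (8) for $l+1$.

On the event (8) for $l=L$, condition on the hidden layers and on the labels of the output layer. The vector $(f_\theta(x_i))_i$ is then Gaussian with covariance $\succeq\tau^2\lambda_LI\succeq\rho_n^2m^{-4}I$.

Let $\varepsilon=\rho_nm^{-3}$. If $\sum_if(x_i)^2\le4k\varepsilon^2$, then $|f_\theta(x_i)|\le3\varepsilon$ for at least half of the indices. This has conditional probability at most $2^k(3/m)^{k/2}\le e^{-2k}$.

Finally, suppose $\|f\|\le\varepsilon$. With probability at least $1/2$, a sample of $k$ points from $P_X$ is generic and satisfies $\sum_if(x_i)^2\le4k\varepsilon^2$. Fubini's theorem gives
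$$\Pi(\|f\|\le\varepsilon)\le2(Le^{-k\log n}+e^{-2k})\le e^{-k}.\qquad∎$$

### C.7 Proof of Lemma B.4

(i) By Lemma B.1, the ratios $r_l=|h_l-h^0_l|^2/\nu_l$ satisfy w.o.p.
$$r_{l+1}\le e^{-\alpha}(1+\tilde O(\tau))(r_l+\alpha+m^{-1/2}).$$
Since $r_6\le1$ and $e^{-\alpha}(2+\alpha)\le2-c$, we get $r_l\le2$. Hence $F=\tilde O(1)$ and $R=F/m$. Similarly, $|h^0_l|^2\le2L\max(1,\chi^L)$, and (4) gives the bound on $\tau|h_l^0|$.

(ii) Call $(\omega,\omega')$ *spread* if $\mathrm{Gram}(\omega,\omega')\succeq(J/20)I$. For independent uniform vectors, the mean of this matrix has smallest eigenvalue $J/12$. By Hoeffding's inequality, they are spread w.o.p.

Fix $h_*\in\mathbb S$ and put $\Gamma(\omega,\omega')=\mathbb E[R(h_*,\omega)^jR(h_*,\omega')^j]$. It suffices to prove that, for all spread pairs and all $h,h'\in\mathbb S$,
$$\mathbb E[R(h,\omega)^jR(h',\omega')^j]=\Gamma(\omega,\omega')+\tilde O(1/D). \tag{9}$$
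Indeed, write the square in (ii) as a double integral. The term $\Gamma$ contributes $O(D^{-2})$, by the assumption on the marginals. Pairs that are not spread contribute $O(1/D)$.

**Layers up to $l_1$.** Let $h_l,h_l'$ be the two trajectories, and put
$$K_l=\frac{\mathrm{Gram}(h_l,h_l')}{\nu_l},\qquad B_l=\frac\alpha J\mathrm{Gram}(\omega,\omega')+\frac{\mathbf 1\mathbf 1^\top}{\nu_l},\qquad \lambda=e^{-\alpha}\Big(1-\frac JD\Big).$$
Then $\mathbb E[K_{l+1}\mid K_l]=\lambda\mathcal A(K_l+B_l)$. Define $\bar K_6=K_6$ and $\bar K_{l+1}=\lambda\mathcal A(\bar K_l+B_l)$.

As in (i), the diagonal entries of $\bar K_l$ are at most 2, and w.o.p. so are those of $K_l$. Thus the arguments of $\mathcal A$ lie in the compact convex set
$$\mathcal C=\{\Sigma:\ \Sigma\succeq(\alpha/20)I,\ \Sigma_{11},\Sigma_{22}\le3\}.$$
On $\mathcal C$, the map $\mathcal A$ has bounded first and second derivatives, and $\sin^2\vartheta\ge\alpha/60$. By (5),
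$$0\le\partial\mathcal A_{12}/\partial\Sigma_{12}\le1-\sqrt\alpha/25. \tag{10}$$

Each layer adds a fluctuation $\tilde O(\tau)$. The diagonal recursion is linear with slope $\lambda\le1$, so the diagonal errors are $\tilde O(\tau)$. They enter the off-diagonal recursion with bounded coefficients, and by (10) that recursion does not amplify its own errors. Since $l_1=O(\log n)$, we get $|K_l-\bar K_l|=\tilde O(\tau)$ w.o.p.

The means are closer. On the diagonal, $\mathbb EK_l=\bar K_l$ by linearity. Off the diagonal, a second-order Taylor expansion and (10) give
$$|\mathbb E(K_{l+1}-\bar K_{l+1})_{12}|\le|\mathbb E(K_l-\bar K_l)_{12}|+\tilde O(\tau^2).$$
The exceptional events contribute negligibly by Cauchy–Schwarz. Indeed, $\mathbb E(K_{l+1})_{ii}^2\le\lambda^2(1+C/D)\,\mathbb E(K_l+B_l)_{ii}^2$, so the second moments stay bounded.

Let $K^*$ be the value of $\bar K_{l_1}$ when $h=h'=h_*$. All choices of $h,h'\in\mathbb S$ give the same diagonal entries of $\bar K_l$. By (10) and the inequality $(l_1-6)\sqrt\alpha\ge25\log n$, we have $|\bar K_{l_1}-K^*|\lesssim1/n$. In summary,
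$$K_{l_1}-K^*=\tilde O(\tau)\ \text{ w.o.p.},\qquad \mathbb EK_{l_1}-K^*=\tilde O(1/D). \tag{11}$$
Also $K^*\succeq cI$, because $\zeta(z)=(z+|z|)/2$ implies $\mathcal A(\Sigma)\succeq\Sigma/2$.

Let $r,r'$ and $\upsilon$ be the two norms and the correlation determined by $K_{l_1}$. Let $r_*,r_*',\upsilon_*$ be those of $K^*$. They are smooth functions of the matrix near $K^*$. By (11), their deviations are $\tilde O(\tau)$ w.o.p., and $\mathbb E(\upsilon-\upsilon_*)=\tilde O(1/D)$. By rotation invariance of $W_7$, the marginal laws of $r$ and $r'$ do not depend on $h,h'$.

**Layers after $l_1$.** Let $H(w)$ be the value of $R^j$ obtained by starting (6) from $h_{l_1}=\sqrt{\nu_{l_1}}\,w$. Define $H'$ in the same way with $\omega'$. These random fields are bounded by one and independent of the earlier layers. Their joint law is invariant under orthogonal transformations of $w$, because $h^0_{l_1}=0$. Lemma B.1(ii) and $\chi\le\Lambda$ give
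$$\mathbb E(H(w)-H(\tilde w))^2\le C|w-\tilde w|^2,$$
and likewise for $H'$.

We need a fact about jointly isotropic, mean-square continuous fields $U,U'$ on the unit sphere of $\mathbb R^{D-J}$. Regard $\mathbb E\,U(e)U'(e')$ as a function of $\upsilon=e\cdot e'$. On $|\upsilon|\le1-c$, this function and its first two derivatives are bounded by $C(\mathbb EU^2\,\mathbb EU'^2)^{1/2}$, uniformly in the dimension.

To see this, normalize both fields and apply Schoenberg's theorem [22] to $U\pm U'$. The function becomes $\sum_ib_iP_i(\upsilon)$ with $\sum_i|b_i|\le1$, where $P_i$ are the Gegenbauer polynomials with $P_i(1)=1$. Laplace's formula reads
$$P_i(\upsilon)=\mathbb Ez^i,\qquad z=\upsilon+\mathrm i\sqrt{1-\upsilon^2}\,t,$$
where $t$ has density proportional to $(1-t^2)^{(D-J-4)/2}$ on $[-1,1]$. Since $1-|z|^2=(1-\upsilon^2)(1-t^2)$, the first two derivatives of $P_i$ are at most $C\,\mathbb E(1-|z|)^{-2}\le C\,\mathbb E(1-t^2)^{-2}\le C$. This proves the fact.

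Now write $\Phi(r,r',\upsilon)=\mathbb E\,H(re)H'(r'e')$. Split $H(r\,\cdot)$ into $H(r_*\,\cdot)$ and a remainder of root mean square $O(|r-r_*|)$, and do the same for $H'$. Applying the fact to the four products gives
$$\begin{aligned}\Phi(r,r',\upsilon)={}&\Phi(r,r_*',\upsilon_*)+\Phi(r_*,r',\upsilon_*)-\Phi(r_*,r_*',\upsilon_*)+b_*(\upsilon-\upsilon_*)\\&+O\big(|r-r_*|^2+|r'-r_*'|^2+|\upsilon-\upsilon_*|^2\big),\end{aligned}$$
where $b_*=O(1)$ is deterministic. The expectations of the first three terms do not depend on $h,h'$. The expectations of the others are $\tilde O(1/D)$. This proves (9). ∎

### C.8 Proof of Theorem 3.1

Put $A_n=(N_n+u_nN_n^2)(\log n)^3$, so that $A_n=o(n)$. Suppose two parameter vectors are bounded by $n$ and differ by at most $a_n$ in each coordinate. Changing one layer at a time shows that their networks differ uniformly by at most
$$a_n(L+1)n^L(D+1)^{L+1}\le1/n,$$
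where we used $D\le n^{1-c}$.

By (C2), each coordinate lies within $a_n$ of the corresponding coordinate of $\hat\theta$ with probability at least $e^{-C(\log n)^2}$. For a zero coordinate, this probability equals $1-u_n$. Treating the cases $u_n\le1/2$ and $u_n>1/2$ separately gives $1-u_n\ge e^{-Cu_n(\log n)^2}$. By (2), (A2) and (A3),
$$\Pi\big(\|f-f_0\|+|\sigma-\sigma_0|\le C\sqrt{A_n/n}\big)\ge e^{-CA_n}.$$

Let the sieve consist of the parameters bounded by $n$ with at most $S=\lceil C'A_n\rceil$ coordinates exceeding $a_n$, where $C'$ is large. By (C1), its complement has mass at most $(eTu_n/S)^S+Te^{-cn}\le2e^{-C'A_n}$. Its entropy at uniform radius $1/n$ is $O(S\log(Tn/a_n))=O(n\epsilon_n^2)$.

For bounded $f$ and $\sigma\in[\underline\sigma,\overline\sigma]$, the Hellinger distance is equivalent to $\|f-f_0\|+|\sigma-\sigma_0|$. The Kullback–Leibler divergence and variation are bounded by a multiple of its square. The claim follows from [11, Theorem 8.9], with prior mass rate $C\sqrt{A_n/n}$ and entropy rate $C\epsilon_n$. ∎

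### C.9 Proof of Theorem 3.3

We construct a prior $\Pi'$ satisfying the hypotheses of Lemma A.1 with $\Delta=\tilde O(D/m^4)=o(k)$. Lemma B.3 then proves the theorem, since $m^{-3}\ge n^{-\eta}$.

**Step 1: the auxiliary prior.** We designate a few neurons as *planted* and call the others *ordinary*. Each planted neuron has an intended preactivation, which is an affine function of some planted neurons of the previous layer, or of the input. The weights appearing in this formula, together with the bias, are *marked*. Their intended values are called *targets*.

Under $\Pi'$, the unmarked coordinates are independent $N(0,\tau^2)$. Given these, the marked coordinates are independent Gaussians centered at their targets, with standard deviation $\tau/n$. A planted neuron therefore computes its intended preactivation plus Gaussian noise, and then applies $\zeta$.

Partition $[0,1]^d$ into cubes $A$ of side $1/\ell$, where $\ell=\lceil(D/m^4)^{1/d}\rceil\le m$. There are $\asymp D/m^4$ cubes. Let $A^+$ be the union of $A$ and the cubes touching it. Put $M=\lceil m^5\rceil$, $M'=\lceil D^{1/4}\rceil$ and $\mathrm{tri}(t)=\mathrm{dist}(Mt,2\mathbb Z)$. The planted neurons of the first six layers are as follows.

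| Layer | Neurons | Intended preactivation |
|---|---|---|
| 1–4 | copies, $j\le d$ | $x_j/2$, passed on with weight one |
| 1 | ramps, $j\le d$, $0\le i\le\ell$ | $\pm\tau m^3(x_j-i/\ell)$ |
| 2 | keys $(A,b)$, $b\le J$ | $\tau m-\tau m^3\,\mathrm{dist}_{\ell_1}(x,A)$, formed from $2d$ ramps |
| 3 | sums, $b\le J$ | the sum over $A$ of the keys $(A,b)$ |
| 4 | amplifiers, $b\le J$ | the $b$th sum divided by $\tau m^2$ |
| 5 | hinges, $b\le J+d$ | $G^{-1/2}(\hat t_b-r/G)$, for $G\in\{M,M'\}$ and $0\le r<G$ |
| 6 | code neurons, $b\le J$ | $\beta_6\,\mathrm{tri}(\hat t_b)$ |
| 6 | balancers, $b\le J+d$ | $\varphi_b(\hat t_b)$ |

Here $\hat t_1,\dots,\hat t_{J+d}$ are the activations in layer 4 of the amplifiers, followed by the copies. On $[0,1]$,
$$\mathrm{tri}(t)=M\zeta(t)+2M\sum_{r=1}^{M-1}(-1)^r\zeta(t-r/M).$$
So each code neuron is a combination of hinges with a coefficient vector of norm $O(\beta_6M^2)$.

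The balancers make the norm of the rest of layer 6 nearly constant. Let $\chi_l$ be $\chi$ times the fraction of ordinary neurons in layer $l$. For $t\in[0,1]^{J+d}$, define the nominal squared norms $P_l$ of the planted neurons and $O_l$ of the ordinary neurons by
$$P_1=P_2=P_3=\sum_{b>J}t_b^2,\qquad P_4=\sum_bt_b^2,\qquad P_5=\sum_{b,G,r}\frac{\zeta(t_b-r/G)^2}{G},$$
$$O_1=\chi_1(1+4P_1),\qquad O_{l+1}=\chi_{l+1}(O_l+P_l+1). \tag{12}$$
Then $O_6=c_0+\sum_b\mathcal E_b(t_b)$ with $0<c_0\le C$. The functions $\mathcal E_b$ and $\mathcal E_b'$, and the Lipschitz constant of $\mathcal E'_b$, are bounded by a constant $C_1\ge1$.

Let $\varphi_b$ be the piecewise linear interpolant of $(2C_1-\mathcal E_b)^{1/2}$ on the grid of mesh $1/M'$. Its error is $O(M'^{-2})=O(\tau)$, and its slope changes by $O(1/M')$ at each knot. We express its initial slope through the hinge with $G=M$ and $r=0$, and the slope changes through the hinges with $G=M'$. The coefficient vector then has norm $O(\sqrt M)$. By construction,
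$$O_6+\sum_b\varphi_b(t_b)^2=\nu+\tilde O(\tau),\qquad \nu:=c_0+2C_1(J+d)\le\nu_6. \tag{13}$$

In layers $7,\dots,L-1$, we plant $J$ code neurons. The intended preactivation of each is $\sqrt\Lambda$ times its predecessor. Let $\hat p_l$ be the vector of code activations in layer $l$. In layer $L$, we plant neurons with intended preactivations $\hat p_{L-1,1}-\beta_{L-1}z$ for $z\in\mathcal Z$.

The ordinary rows of layers $7,\dots,L$, together with the output weights of the ordinary neurons, form the collection $\mathcal W$ of Appendix B. Fix $h_*\in\mathbb S$, and let $\mu_*$ be the law of $(h_*,\omega)$ with $\omega$ uniform. Lemma A.3 gives a bounded $a=a(\mathcal W)$ such that
$$\int\big(R(h,\omega)+\psi_a(\omega_1)\big)^r\,d\mu_*=\mathbb E\xi^r,\qquad r\le Q. \tag{14}$$
Put $\delta=m\tau\sqrt{\nu_L}\asymp m^2\rho_n$. We mark the output bias and the output weights of the planted neurons, with targets that represent $\delta\psi_a(\hat p_{L-1,1}/\beta_{L-1})$.

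We also cancel the reference trajectory. Consider a planted neuron in a layer $l>l_1$, or the output, for which $l=L+1$. Let $w$ be its vector of weights from ordinary neurons. We subtract $\mathrm{clip}(w\cdot h^0_{l-1})$ from its bias target. By Lemma B.4(i), this clipping is inactive w.o.p. All targets are functions of the unmarked coordinates, and those in layers 1–6 are deterministic.

Finally, under $\Pi'$ we let $\sigma$ be independent and uniform on $[\sigma_1,\sigma_1+1/n]$, where $\sigma_1^2=\sigma_0^2-\delta^2$.

**Step 2: the density ratio.** There are $\tilde O(D/m^4)$ marked coordinates. The sums of squared targets are:

- $J/(\tau m^2)^2=\tilde O(D/m^4)$ for the amplifiers;
- $\tilde O(m^{21})$ for layer 6;
- $O(1+\nu_L)=O(1+m^2D\rho_n^2)$ for layer $L$.

All other targets are bounded. By (4), the total is $\tilde O(D/m^4)$.

For a marked coordinate with target $w$, its conditional density under $\Pi'$ divided by $\tilde\pi$ is at most $ne^{w^2}/(\tau\pi_n)$. For an unmarked coordinate, the ratio is at most $(1-\pi_n)^{-1}$, and $T\pi_n\to0$. The ratio for $\sigma$ is $O(n)$. Hence
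$$\log(d\Pi'/d\Pi)\le\tilde O(D/m^4). \tag{15}$$

**Step 3: the first six layers.** Fix $x$. The estimates in this step and the next hold w.o.p., with bounds uniform in $x$. By induction over the first six layers, the activation vectors have norm $\tilde O(1)$ up to layer 5, so the noise in each planted neuron is $\tilde O(\tau)$.

If $x\notin A^+$, the key $(A,b)$ has preactivation at most $\tau m-\tau m^2+\tilde O(\tau)<0$. We may therefore work with the *gated network*, in which these keys are set to zero. It agrees with the actual network at $x$ w.o.p. The remaining keys, at most $3^d$ for each $b$, are at most $2\tau m$. The key of the cube $A(x)$ containing $x$ has preactivation at least $\tau m/2$. It follows that all $\hat t_b$ lie in $[0,1]$.

For $b\le J$, define $t_b(x)$ as $(\tau m^2)^{-1}$ times the preactivation of the $b$th sum in the gated network, with two changes. We omit the noise contributed by key neurons, and we replace the activation of the key $(A(x),b)$ by its preactivation. The omitted noise is $\tilde O(\tau^2m)$, so
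$$\hat t_b=t_b(x)+\tilde O(\tau).$$

Let $e$ be the vector of differences between the hinge activations and their intended values $G^{-1/2}\zeta(\hat t_b-r/G)$. Given layer 4, its coordinates are independent and sub-Gaussian with scale $\tilde O(\tau)$. The mean of a coordinate is $O(n^{-2})$ unless $|\hat t_b-r/G|\le\tilde O(\tau\sqrt G)$. Since $\tau G^{3/2}\lesssim D^{-1/8}$, there are only $O(1)$ such indices $r$ for each $b$ and $G$. Therefore, for each vector $w$ determined by layer 4,
$$|w\cdot e|=\tilde O(\tau|w|),\qquad |e|^2=\tilde O(\tau^2M')=\tilde O(\tau). \tag{16}$$

The ramps, keys and sums have total squared norm $\tilde O(\tau^2m^7)\le\tau$. By (16) and Lemma B.1, the squared norms described in (12) are within $\tilde O(\tau)$ of their nominal values at $t=\hat t$.

Let $\hat h_6$ consist of the ordinary neurons and the balancers of layer 6. By (13) and (16), $|\hat h_6|^2=\nu+\tilde O(\tau m^3)$. In the gated network, define
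$$h(x)=\sqrt\nu\,\hat h_6/|\hat h_6|\in\mathbb S,\qquad \omega(x)=\big(\mathrm{tri}(t_b(x))\big)_{b\le J},$$
with $h(x)=h_*$ if $\hat h_6=0$. Applying (16) to the code neurons as well, we obtain
$$|\hat h_6-h(x)|+|\hat p_6-\beta_6\omega(x)|=\tilde O(\tau m^{10})\sqrt{\nu_6}. \tag{17}$$

**Step 4: the remaining layers.** Let $h_l$ be the trajectory (6) started from $(h(x),\omega(x))$. For $l\ge7$, let $\hat h_l$ be the actual ordinary activations. Put
$$e_l=|\hat h_l-h_l|/\sqrt{\nu_l},\qquad e_l'=|\hat p_l-\beta_l\omega(x)|/\sqrt{\nu_l}.$$
Lemma B.1(ii) gives $e_{l+1}\le e_l+e_l'$.

After the bias correction, the noise in a planted neuron of layer $l+1$ is
$$\tilde O(\tau)\big(|\hat h_l-h_l^0|+|\hat p_l|+1/n\big).$$
By Lemma B.4(i) and $\nu_l\ge1/n$, we get $e'_{l+1}\le e_l'+\tilde O(\tau)(1+e_l+e_l')$. Since $L=O(\log n)$, (17) implies that both errors remain $\tilde O(\tau m^{10})$. The same relative bound holds for the planted neurons of layer $L$.

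Moreover, $v\cdot(h_L-h_L^0)=\delta F/m=\delta R$. Therefore
$$f(x)=\delta\big(Z(x)+\tilde O(\tau m^{10})\big),\qquad Z(x):=R(h(x),\omega(x))+\psi_a(\omega_1(x)). \tag{18}$$
The final clipping does no harm, because $|Z|\le C$ and $\delta\to0$.

**Step 5: the output resembles white noise.** Let $\mathbf Z=(Z(X_i))_{i\le n}$ and $t_0=\sqrt2\,\delta/\sigma_0$. We show that
$$\mathbb E\,\mathcal K(\mathsf T_{t_0}\mathbf Z)\le D/m^4, \tag{19}$$
where $\mathcal K$ is computed given the design.

Put $\mathbf U=\mathsf T_{1/m}\mathbf Z$, so that $\mathsf T_{t_0}\mathbf Z$ has the law of $\mathsf T_{mt_0}\mathbf U$. By Lemma A.2(ii), it suffices to bound $\mathbb E\,\mathcal K(\mathbf U_S)$, where $S$ contains each index independently with probability $(mt_0)^2$. By (4), this probability is less than one, and $\mathbb E|S|\lesssim D^2m^{-94}$.

By (A2), each $A^+$ contains on average $O(Dm^{-90})$ points $X_i$ with $i\in S$. It contains more than $k$ such points with probability at most $e^{-k}$. Let $o(x)$ be the vector of ordinary activations in layer 1. By Lemma B.2, outside an event of probability $O(n^{-2})$,
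$$\mathrm{Gram}\big(o(X_i):i\in S,\ X_i\in A^+\big)\succeq m^{-4}I\quad\text{for every }A. \tag{20}$$
Since $\mathbf Z$ has bounded coordinates, convexity shows that the exceptional event contributes $O(1/n)$.

Let $w_{Ab}$ be the weights from the ordinary neurons to the key $(A,b)$. Condition on the design, on $S$, and on all parameters of layers 1–6 other than the $w_{Ab}$. In the gated network, $(h(X_i),\omega(X_i))$ depends on these weights only through the numbers $w_{Ab}\cdot o(X_i)$ with $X_i\in A^+$. On the event (20), we can represent these Gaussian variables, for $i\in S$, as
$$w_{Ab}\cdot o(X_i)=z_{Abi}+\tau m^{-2}g_{Abi},$$
where the $g_{Abi}$ are i.i.d. standard Gaussians independent of the $z_{Abi}$.

Let $\mathcal G$ be generated by the conditioning above, all $z_{Abi}$, and all $g_{Abi}$ with $A\ne A(X_i)$. Given $\mathcal G$, the pairs $(h(X_i),\omega(X_i))$, $i\in S$, are independent. Let $\mu_i$ be their conditional laws. By the definition of $t_b$,
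$$t_b(X_i)=(\text{a }\mathcal G\text{-measurable term})+m^{-4}g_{A(X_i)bi}.$$
Thus the variables $Mt_b(X_i)$ are conditionally independent Gaussians with standard deviation at least $m$. By Poisson summation, each is within $O(e^{-cm^2})$ of uniform modulo 2 in total variation. So the second marginal of $\mu_i$ is within $1/D$ of uniform.

Given $(\mathcal G,\mathcal W)$, the coordinates of $\mathbf U_S$ are independent. Convexity, Lemma A.2(iii) and (14) give
$$\mathbb E\,\mathcal K(\mathbf U_S)\lesssim\frac1n+\mathbb E\sum_{i\in S}\Big[m^{-2Q}+\sum_{r\le Q}\Big(\int(R+\psi_a(\omega_1))^r\,d(\mu_i-\mu_*)\Big)^2\Big],$$
where the last expectation is restricted to the event (20).

Expand each power into a bounded number of terms $R^jg(\omega)$, where $g$ is a product of the functions $\psi_1(\omega_1),\dots,\psi_Q(\omega_1)$. Only the coefficients depend on $a$, and they are bounded. Since $\mathcal G$ is independent of $\mathcal W$, Lemma B.4(ii) applies. The right side is at most $O(1/n)+\tilde O(\mathbb E|S|/D)$, which proves (19).

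**Step 6: conclusion.** Under $\Pi'$, the vector $(Y_i/\sigma_0)_i$ has the law of $\mathsf T_{1/\sqrt2}\mathbf Z'$, where
$$\mathbf Z'=\frac{\sqrt2}{\sigma_0}\big(f(X_i)\big)_i+\Big(\frac{2\sigma^2}{\sigma_0^2}-1\Big)^{1/2}\xi .$$
Couple $\mathbf Z'$ and $\mathsf T_{t_0}\mathbf Z$ through the same $\xi$. Since $2\sigma_1^2/\sigma_0^2-1=1-t_0^2$, (18) and (4) give
$$\mathbb E|\mathbf Z'-\mathsf T_{t_0}\mathbf Z|^2\le\tilde O(n\delta^2m^{20}/D)+O(1)\le D/m^4. \tag{21}$$
By Lemma A.2(i), (19) and (21),
$$\mathbb E\,\mathrm{KL}\big(N(0,\sigma_0^2I)\,\|\,P'\big)\le3D/m^4.$$
Together with (15), this verifies the hypotheses of Lemma A.1. ∎

### C.10 Verification of Remarks 3.6 and 3.7

With prior probability at least $1/2$, all hidden parameters come from the spike, and every hidden layer, including its bias column, has operator norm at most $C$. On this event, the last hidden layer has norm at most $n^{C'}$ on $[0,1]^d$. Independently, all output parameters are smaller than $n^{-C'-3}$ with probability $e^{-O(D\log n)}$. Together these events imply $\|f\|_\infty\le1/n$.

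By (A3), the Kullback–Leibler prior mass condition therefore holds at radius $C\sqrt{D\log n/n}$. This condition alone gives fractional posterior contraction at that rate in Rényi divergence [3], and hence in Hellinger distance. This proves Remark 3.6.

For Remark 3.7, take $\sigma=\sigma_0$ in Appendix C.9. The only change is an additional term in (21), of order
$$n\Big(1-\sqrt{1-t_0^2}\Big)^2\lesssim n\delta^4\lesssim m^8n^{-4\eta}D=o(D/m^4).\qquad∎$$
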